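# Switching tests: a tool for tight lower bounds under ETH, with applications to light MAX CUT and other problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The *gain* of a cut is the amount by which its weight exceeds half the total weight of the edges. Assuming the randomized Exponential Time Hypothesis (ETH), we determine how well the maximum gain of a weighted $n$-vertex graph can be approximated in time $2^{n^\alpha}$, for every fixed $0\le\alpha<1$. The best ratio is $(1-\alpha+o(1))\ln n$. If the gain is at least an $n^{-\theta}$ fraction of the total weight, the best ratio is $(\min\{2\theta,1-\alpha\}+o(1))\ln n$.

Under the same hypothesis, two guarantees of semidefinite programming cannot be improved in time $2^{n^\alpha}$ for any $\alpha<1$. The first is the leading term, as $\varepsilon\to0$, of the guarantee for graphs with a cut that contains a $\frac12+\varepsilon$ fraction of the edges. The second is Nesterov's ratio of $\pi/2$ for positive semidefinite forms. The lower bounds are obtained using a tool that we call *switching tests*.

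## 1 Introduction

The MAX CUT algorithm of Goemans and Williamson [GW95] may do worse than a random cut when the maximum cut contains little more than half of the edges. Zwick [Zwi99] showed that outward rotations beat both algorithms on such *light* instances. His work raises the question of how much of the advantage of an optimal cut over a random one can be recovered.

Suppose that the maximum cut contains a $\frac12+\varepsilon$ fraction of the weight. Better rounding procedures [FL06], [CW04], [OW08] recover about a $1/(2\ln\frac1\varepsilon)$ share of this advantage. For fixed $\varepsilon$, reductions from Unique Games show that polynomial time algorithms cannot do essentially better [KO09], [OW08]. Unique Games has subexponential algorithms [ABS15], however, so these reductions do not rule out a large improvement in time $2^{\sqrt n}$, say. Nor do they cover polynomially small $\varepsilon$.

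We determine here, assuming ETH, the trade-off between the running time, the lightness of the instance and the approximation ratio, including the leading constant. For weighted graphs with $\varepsilon\ge n^{-\theta}$, and for time $2^{n^\alpha}$, the optimal ratio is

$$(\min\{2\theta,\,1-\alpha\}+o(1))\ln n .$$

For example, on arbitrary weighted graphs, time $2^{\sqrt n}$ improves on polynomial time by a factor of $2+o(1)$. On graphs with $\varepsilon\ge n^{-1/4}$ it gives no asymptotic improvement. When $\varepsilon$ is a small constant, even time $2^{n^{0.999}}$ does not help, and this holds also for unweighted graphs.

The lower bounds are our main contribution. To get the exact exponent, the reduction from 3SAT must have almost linear size, apart from a gadget whose size must be optimal as well. We therefore cannot use Unique Games, or the smooth games obtained by parallel repetition. Switching tests, described in Section 2, give Gaussian tail behavior without any smoothness. They need only a weak form of soundness, which is obtained in Section 3 with almost linear size and small alphabets.

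Section 4 contains the results for MAX CUT, including the matching algorithm. Section 5 treats MAX NAE-{3}-SAT and positive semidefinite forms.

Throughout, ETH is the hypothesis that no bounded-error randomized algorithm solves 3SAT instances with $\nu$ clauses in time $2^{o(\nu)}$ (see [IPZ01]). Our reductions are deterministic, so the deterministic hypothesis suffices against deterministic algorithms. Factors polynomial in the input length are omitted from running times.

## 2 Switching tests

A *game* consists of a biregular bipartite multigraph $(U,V,E)$, a set of labels $\Sigma_u$ for each $u\in U$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma_u\to\Sigma$ for each edge $e=(u,v)$. A labeling chooses $a_u\in\Sigma_u$ and $b_v\in\Sigma$ for all $u$ and $v$. It satisfies $e$ if $\pi_e(a_u)=b_v$.

We work with real vectors $f=(f_u(a))$, indexed by $u\in U$ and $a\in\Sigma_u$. The *indicator* of a labeling has $f_u(a_u)=1$ and all other entries $0$. The *mass* of a symbol $b$ at $v$ is

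$$\sigma_v(b)=\mathop{\mathbb E}_{e=(u,v)}\ \sum_{a:\,\pi_e(a)=b}f_u(a)^2 ,$$

where $e$ is a random edge at $v$. Note that $\mathbb E_v\sum_b\sigma_v(b)=\mathbb E_u\|f_u\|^2$.

A *switching test* at $v$ is obtained by choosing, separately for each $b\in\Sigma$, an edge $e_b=(u_b,v)$ and signs $s_b(a)=\pm1$. It is the linear function

$$f\ \longmapsto\ \sum_{b\in\Sigma}\ \sum_{a:\,\pi_{e_b}(a)=b}s_b(a)f_{u_b}(a).\tag{1}$$

If $f$ is the indicator of a labeling that satisfies all the edges, then only $b=b_v$ contributes, and every test has the value $\pm1$. If the neighbors of $v$ disagree, then a random test is a sum of many independent terms. We show that a small explicit family then contains a test with a large value. (Disagreement between neighbors is exploited in a related way in Feige's reduction to SET COVER [Fei98].)

Fix $\eta\le1/100$ such that $1/\eta$ is an integer, and let $K$ be a sufficiently large multiple of $\eta^{-2}$. We call a quantity *small* if it is at most $2^{(\log K)^{O(1)}}$, where the constants may depend on $\eta$.

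**Lemma 2.1** *Suppose that the degrees, the label sets and the alphabet of a game are small. For each $v$ we can construct, in time $e^{O(K)}$, a set $\mathcal T_v$ of at most $e^{(1/2+4\eta)K}$ switching tests with the following property. If all of them have absolute value at most $\tau$ on $f$, then*

*(i) $\|f_u\|\le\tau$ for every neighbor $u$ of $v$;*

*(ii) the symbols with $\sigma_v(b)\le\tau^2K^{-5}$ have total mass at most $\tau^2/((1-3\eta)^2K)$.*

The exponent $K/2$ is that of the Gaussian tail at $\sqrt K$. To preserve it, we need a hitting set for combinatorial rectangles (cf. [LLSZ97]) whose size is nearly linear in the inverse of the density.

**Lemma 2.2** *Given a finite set $\Omega$, an integer $J$ and $D\ge1$, we can list at most $4|\Omega|^2(240/\eta)^JD^{1+\eta}$ points of $\Omega^J$, in time polynomial in this bound, such that every product set $S_1\times\dots\times S_J$ of density at least $1/D$ contains one of them.*

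**Proof:** Take a prime $P$ with $|\Omega|\le P\le2|\Omega|$ and a surjection $\psi:\mathbb F_P\to\Omega$. Let $X=(4e)^JD$. List the points
$$(\psi(y+i_1z),\dots,\psi(y+i_Jz)),$$
where $y\in\mathbb F_P$, $z\in\mathbb F_P^*$, and $i_1,\dots,i_J$ are positive integers whose product is at most $X$. The number of such integer sequences is at most $X^{1+\eta}(\sum_i i^{-1-\eta})^J\le X^{1+\eta}(2/\eta)^J$. This gives the size bound.

Let $p_j$ be the density of $\psi^{-1}(S_j)$. It is at least half the density of $S_j$. Choose $y,z$ at random and let $i_j$ be the least $i\ge1$ with $\psi(y+iz)\in S_j$. For $1\le i\le P$ these events have probability $p_j$ and pairwise non-positive covariances, and at least one occurs. By Chebyshev's inequality, $\Pr[i_j>x]\le2/(xp_j)$ for all real $x>0$. Hence $\mathbb E\ln(i_jp_j/2)\le1$. For some $y,z$ we thus have $\prod i_j\le\prod(2e/p_j)\le X$. ∎

**Proof of Lemma 2.1:** Encode the labels by binary vectors of a common logarithmic length. Let $\mathcal S$ be the set of sign patterns $a\mapsto\pm(-1)^{\langle y,a\rangle}$. Include in $\mathcal T_v$ the tests $\langle s,f_u\rangle$, for all $s\in\mathcal S$ and all neighbors $u$. Their mean square over $s$ is $\|f_u\|^2$, which gives (i).

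Let $J=\eta^2K$, $k=\eta^{-3}$ and $Q=Jk=K/\eta$. We hash $\Sigma$ into $Q$ *cells*, arranged in $J$ *groups* of $k$ cells each. The hash function $h$ ranges over the affine functions, modulo $Q$, of the bits of $b$. This family is small and pairwise independent. For a cell $c$, an edge $e=(u,v)$ and $s\in\mathcal S$, let

$$X_c(e,s)=\sum_{a:\,h(\pi_e(a))=c}s(a)f_u(a).$$

For random $(e,s)$, this variable is symmetric and has variance $\sum_{h(b)=c}\sigma_v(b)$.

Let $\Omega$ be the set of $k$-tuples of pairs $(e,s)$. Its size is small. For $\omega\in\Omega$, let $Z_j(\omega)$ be the sum of the $k$ variables $X_c$ of group $j$, each evaluated at its own coordinate of $\omega$. Every point $(\omega_1,\dots,\omega_J)\in\Omega^J$ defines a switching test $\sum_jZ_j(\omega_j)$.

Let $B=(\frac12+\eta)K$. For every $h$, include in $\mathcal T_v$ the tests given by Lemma 2.2 with $D=|\Omega|e^B$. As $J\ln(240/\eta)\le\eta K$ and $(1+\eta)B\le(\frac12+2\eta)K$, the size of $\mathcal T_v$ is as claimed.

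Let $\sigma$ be the total mass in (ii). We may assume that $\sigma>\tau^2/K$, and scale $f$ and $\tau$ so that $\sigma=1$. Each symbol counted in $\sigma$ then has mass at most $K^{-4}$. We have to find a test of value at least $(1-3\eta)\sqrt K$.

By Chebyshev's inequality, the probability over $h$ that some cell gets mass less than $(1-\eta)/Q$ from these symbols is at most $Q^2K^{-4}\eta^{-2}<1$. Fix an $h$ for which this does not happen. By symmetry,
$$\mathbb E e^{\lambda X_c}=\mathbb E\cosh(\lambda X_c)\ge1+(1-\eta)\frac{\lambda^2}{2Q}.$$
Since $\ln(1+x)\ge(1-\eta)x$ for $0\le x\le2\eta$, we get

$$\sum_j\ln\mathbb E e^{\lambda Z_j}\ \ge\ (1-\eta)^2\frac{\lambda^2}2,\qquad\text{for }0\le\lambda\le2\sqrt K.\tag{2}$$

For each value $t$ taken by $Z_j$, define its *cost* to be $c_j(t)=-\ln\Pr[Z_j\ge t]\le\ln|\Omega|$. For $\mu\ge0$, let $M_j(\mu)=\max_t\,(t-\mu c_j(t))$. If $\mu>0$, then $\Pr[Z_j\ge t]\le e^{(M_j(\mu)-t)/\mu}$ for all real $t$. Integrating, with $\lambda=(1-\eta)/\mu$, gives $\mathbb Ee^{\lambda Z_j}\le e^{\lambda M_j(\mu)}/\eta$. Let $\mu_0=(1-\eta)/(2\sqrt K)$. By (2),

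$$\sum_jM_j(\mu)\ \ge\ (1-\eta)^2\frac\lambda2-\frac{J\ln(1/\eta)}\lambda,\qquad\text{for }\mu\ge\mu_0.\tag{3}$$

For large $\mu$, the maximum defining $M_j(\mu)$ is attained at the least value of $Z_j$, whose cost is $0$. Decrease $\mu$ while maintaining a maximizer $t_j$ for each $j$. At the finitely many breakpoints, change the maximizers one at a time. Stop as soon as their total cost is at least $B$, or when $\mu=0$.

The total cost is now at most $B+\ln|\Omega|$. Our list therefore meets the product of the sets $\{Z_j\ge t_j\}$, and some test has value at least $\sum_jt_j$.

If we stopped at $\mu\ge\mu_0$, then by (3) and the inequality $(1-\eta)B-J\ln(1/\eta)\ge K/2$,

$$\sum_jt_j\ \ge\ \sum_jM_j(\mu)+\mu B\ \ge\ (1-\eta)^2\frac\lambda2+\frac K{2\lambda}\ \ge\ (1-\eta)\sqrt K.$$

Otherwise, as each $M_j$ is non-increasing,

$$\sum_jt_j\ \ge\ \sum_jM_j(\mu_0)\ \ge\ \Big((1-\eta)^2-\tfrac12\eta^2\ln\tfrac1\eta\Big)\sqrt K\ \ge\ (1-3\eta)\sqrt K.\qquad∎$$

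## 3 List sound games

Lemma 2.1 controls all the mass at $v$, except for the mass on a list of at most $K^5$ symbols. A game with soundness $K^{-O(1)}$ would take care of these lists. The almost linear size games of Moshkovitz and Raz [MR10] with this soundness have $\exp(K^{O(1)})$ labels, which is far too many. The following weaker property is enough.

We say that a game is *list sound* if the following holds for every choice of lists $\mathcal L(v)\subseteq\Sigma$ of size at most $K^5$. For all but a $K^{-2}$ fraction of the vertices $u$, every label $a\in\Sigma_u$ has $\pi_e(a)\in\mathcal L(v)$ for at most an $\eta$ fraction of the edges $e=(u,v)$ at $u$.

**Theorem 3.1** *Let $K=O(\log\nu)$ be sufficiently large. A 3SAT formula with $\nu$ clauses can be converted, in polynomial time, into a game with at most $\nu^{1+o(1)}$ edges whose degrees, label sets and alphabet are small. If the formula is satisfiable, then all the edges can be satisfied. Otherwise, the game is list sound.*

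We use two known results.

**Theorem 3.2 (Moshkovitz and Raz [MR10], Dinur and Harsha [DH13])** *Let $2\le r\le(\log\nu)^{O(1)}$. A 3SAT formula with $\nu$ clauses can be converted, in polynomial time, into a game with at most $\nu^{1+o(1)}$ edges whose degrees and alphabet size are $r^{O(1)}$. The labels of a left vertex are the tuples of symbols, one for each incident edge, that are accepted by a given circuit of size $r^{O(1)}$. The maps $\pi_e$ are the coordinate projections. If the formula is satisfiable, then all the edges can be satisfied. Otherwise, at most a $1/r$ fraction of them can.*

This is the robust PCP form of the result, after the degree reduction and regularization of [DH13]. The circuit size is the decision complexity of the verifier.

**Theorem 3.3 (Arora and Sudan [AS03], list decoding form)** *There is a constant $c$ such that the following holds for $0<\delta<1/2$ and every prime $q\ge(dM/\delta)^c$. For every $g:\mathbb F_q^M\to\mathbb F_q$ there is a list of at most $\delta^{-c}$ polynomials of degree at most $d$ with this property. For all but a $\delta$ fraction of the pairs $(z,z')$, every univariate polynomial of degree at most $d$ that agrees with $t\mapsto g(z+tz')$ in at least $\delta q$ points equals $t\mapsto Q(z+tz')$, for some $Q$ in the list.*

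**Proof of Theorem 3.1:** We follow the composition scheme of Dinur and Harsha [DH13], in which several decoders must output the same symbol. Their soundness error is at least the inverse of the number of decoders, and this is why their label sets are large. For list soundness, a constant number of decoders suffices.

Let $\ell=K^5$, $\delta=K^{-14}$, $N=\lceil\ell\delta^{-c}\rceil$ and $r=N^2K^3$. Apply Theorem 3.2 to get an *outer* game, with left vertices $w$ and right vertices $x$. Let $\mathbb F=\mathbb F_q$, where $q$ is a prime of the order of a sufficiently large power of $K$. View the outer alphabet as a subset of $\mathbb F$.

*Encoding a label.* Fix $w$. Introduce variables for the symbols $y_e$ on the edges at $w$, for their bits and the partial sums of their binary expansions, and for the gates of the circuit. We get a system of equations of degree at most $2$ over $\mathbb F$ whose solutions, restricted to the $y_e$, are exactly the labels of $w$. Each equation involves a triple of variables, and no two involve the same triple. Index the variables by $\{0,1\}^m$, where $m=O(\log K)$, and let $\iota_e$ be the index of $y_e$.

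Let $\Phi(\xi;\cdot,\cdot,\cdot)$ be multilinear in $\xi=(\xi^1,\xi^2,\xi^3)\in\mathbb F^{3m}$. For Boolean $\xi$, let it be the polynomial of the equation on the triple $\xi$, or $0$ if there is none. If $P$ is the multilinear extension of a solution, then, as in [BS08], there are polynomials $R_i$ of degree at most $5m$ such that

$$\Phi\big(\xi;P(\xi^1),P(\xi^2),P(\xi^3)\big)=\sum_{i=1}^{3m}R_i(\xi)(\xi_i^2-\xi_i).\tag{4}$$

Conversely, if (4) is an identity for some polynomials $P$ and $R_i$, then the values of $P$ on $\{0,1\}^m$ form a solution.

Let $M=3m+1$. A polynomial $Q$ on $\mathbb F^M$ defines $P(\zeta)=Q(0,\zeta,0,0)$ and $R_i(\xi)=Q(i,\xi)$. Call $Q$ *valid* if these make (4) an identity. A valid polynomial determines a label of $w$. By interpolation in the first coordinate, every label is determined by a valid polynomial of degree at most $8m$.

*Decoders.* A *decoder* is a tuple $(e,\xi,z,z')$, where $e=(w,x)$ is an outer edge, $\xi\in\mathbb F^{3m}$ and $z,z'\in\mathbb F^M$. Checking (4) at $\xi$ and then reading $P(\iota_e)$ requires the values of $Q$ at $k=3m+4$ points. Let $\gamma$ be the curve of degree less than $k$ for which $\gamma(1),\dots,\gamma(k)$ are these points, and let

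$$\kappa(s,t,t')=\gamma(s)+tz+t'z'.$$

An *answer* is a polynomial $p(s,t,t')$ of degree at most $d=8mk$ whose values $p(j,0,0)$, for $1\le j<k$, pass the check. Its *output* is $p(k,0,0)$.

*The game.* Let $D=2/\eta$. The right vertices are the pairs $(w,\zeta)$ with $\zeta\in\mathbb F^M$, and $\Sigma=\mathbb F$. A left vertex $u$ consists of an outer right vertex $x$ and a sequence of $D$ decoders whose edges $(w_i,x)$ meet $x$. A label of $u$ is a sequence of answers $p_1,\dots,p_D$ with a common output. For each $i$ and each $(s,t,t')$ with $t\ne0$ there is an edge from $u$ to $(w_i,\kappa_i(s,t,t'))$. It maps the label to $p_i(s,t,t')$.

The outer game is biregular, and $\kappa_i(s,t,t')$ is uniformly distributed when $t\neq0$. The new game is therefore biregular. Its degrees and label sets have size $q^{(\log K)^{O(1)}}$, and the number of edges has grown by a small factor, which is $\nu^{o(1)}$. If the formula is satisfiable, encode a satisfying outer labeling by polynomials $Q_w$. The answers $Q_{w_i}\circ\kappa_i$ and the symbols $Q_w(\zeta)$ then satisfy all the edges.

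*Soundness.* Suppose that the formula is unsatisfiable, and fix lists. For each $w$, choose functions $g_1,\dots,g_\ell$ such that $\mathcal L(w,\zeta)\subseteq\{g_1(\zeta),\dots,g_\ell(\zeta)\}$. Let $\mathcal Q_w$ be the union of the lists that Theorem 3.3 gives for these functions, so that $|\mathcal Q_w|\le N$. Call a line *bad* if it is exceptional for one of them. At most an $\ell\delta$ fraction of the lines are bad. Let $\mathcal Y_w$ be the set of labels determined by the valid members of $\mathcal Q_w$. For an edge $e$ at $w$, let $\mathcal Y_e$ be the set of their symbols on $e$.

Let $\beta=\eta/(2\ell)$. Call a decoder *faulty* if either of the following holds.

- More than a $\beta/4$ fraction of the lines $t'\mapsto\kappa(s,t,t')$, with $t\ne0$, are bad.
- Some invalid member of $\mathcal Q_w$ passes the check at $\xi$.

Fix $e$ and choose $\xi,z,z'$ at random. Each of these lines is uniformly distributed, so the first event has probability at most $4\ell\delta/\beta\le K^{-3}$. By the Schwartz–Zippel lemma, the second has probability at most $N(3m+2d+2)/q\le K^{-3}$.

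Call an answer *popular* if its values are in the lists on more than an $\eta/2$ fraction of the edges of its decoder. We claim that a popular answer $p$ of a decoder that is not faulty has its output in $\mathcal Y_e$.

Indeed, $p$ agrees with some $g_j\circ\kappa$ on at least a $\beta$ fraction of the points with $t\ne0$. On at least a $\beta/2$ fraction of the lines, the agreement is therefore at least $\beta/2\ge\delta$. Discarding the bad lines, we find a $Q\in\mathcal Q_w$ such that $p=Q\circ\kappa$ on at least a $\beta/(4N)$ fraction of the lines. These two polynomials have degree at most $dk$, and they agree on a fraction of $\mathbb F^3$ that is at least $\beta/(8N)>dk/q$. They are thus equal. It follows that $Q$ passes the check at $\xi$, so it is valid. This proves the claim.

Next, let $e,e'$ be independent random edges at a random $x$, and let $\rho$ be the probability that $\mathcal Y_e\cap\mathcal Y_{e'}\neq\emptyset$. Label each $w$ by a random member of $\mathcal Y_w$. Independently, label each $x$ by a random member of $\mathcal Y_{e'}$, for a random edge $e'$ at $x$. (Empty sets lead to arbitrary choices.) The expected fraction of satisfied outer edges is at least $\rho/N^2$. Hence $\rho\le N^2/r=K^{-3}$.

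Thus, for all but a $(2D+D^2)K^{-3}\le K^{-2}$ fraction of the vertices $u$, no decoder is faulty and the $D$ sets $\mathcal Y_{e_i}$ are pairwise disjoint. The answers in a label of such a vertex share their output, so at most one of them is popular. The label is then consistent with the lists on at most a $1/D+\eta/2=\eta$ fraction of the edges. ∎

## 4 MAX CUT

### 4.1 Background

Consider a graph with $n$ vertices and weights $w_{ij}\ge0$ of total $W$. The gain of the cut defined by $x\in\{-1,1\}^n$ is

$$-\frac12\sum_{i<j}w_{ij}x_ix_j=x^TAx,\qquad\text{where }A_{ij}=-w_{ij}/4,\ A_{ii}=0.$$

Let $G$ be the maximum gain. We call $G/W$ the *relative gain*. An algorithm has *ratio* $\rho$ if, with high probability, it finds a cut of gain at least $G/\rho$. As $x^TAx$ is linear in each variable, any $x\in[-1,1]^n$ can be efficiently converted into a cut whose gain is at least $x^TAx$.

For every symmetric matrix with zero diagonal, the semidefinite relaxation has ratio $O(\log n)$ [NRT99], [Meg01], [CW04]. Its integrality gap has this order [AMMN06], and was recently shown to be $(1+o(1))\ln n$ [Qua26]. For such matrices, with entries of both signs, Minzer and Zheng [MZ24], continuing the work of Arora et al. [ABH+05], proved hardness within $(\log n)^{1-o(1)}$ under quasi-polynomial reductions.

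For fixed relative gain, the optimal polynomial time guarantee was found by O'Donnell and Wu [OW08], following Khot and O'Donnell [KO09]. They assumed the Unique Games Conjecture, a proof of which is given in the preprint [Ope26].

### 4.2 New results

**Theorem 4.1** *Fix $0\le\alpha<1$ and $\theta>0$, and let $\kappa=\min\{2\theta,1-\alpha\}$. Consider weighted graphs whose relative gain is at least $n^{-\theta}$.*

*(i) There is a randomized algorithm with running time $2^{n^\alpha}$ and ratio $(\kappa+o(1))\ln n$.*

*(ii) Assuming ETH, for every $0<\gamma<\kappa$, no algorithm with this running time has ratio $(\kappa-\gamma)\ln n$.*

*For arbitrary weighted graphs, both statements hold with $\kappa=1-\alpha$.*

**Theorem 4.2** *Assume ETH. For every $\gamma>0$ there is an $\varepsilon_0>0$ such that the following holds for all fixed $0<\varepsilon<\varepsilon_0$ and $\alpha<1$. No algorithm with running time $2^{n^\alpha}$ distinguishes simple unweighted graphs of relative gain at least $\varepsilon$ from those of relative gain at most*

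$$(1+\gamma)\frac{\varepsilon}{2\ln(1/\varepsilon)} .$$

### 4.3 The algorithms

The ratio $(2+o(1))\ln(1/\varepsilon)$, for relative gain at least $\varepsilon$, is achieved by the known truncation procedure [FL06], [CW04], [OW08]. We recall the argument, as we need it also for polynomially small $\varepsilon$.

Let $g$ be a Gaussian vector whose covariance matrix $Y$ is an optimal solution of the Goemans–Williamson relaxation. Let $\bar g_i$ be $g_i$ truncated to $[-T,T]$, and let $a=\Pr[|g_i|\le T]$. The variable $\bar g_i-ag_i$ is uncorrelated with every $g_j$, and its variance is at most $\mathbb E(\bar g_i-g_i)^2\le2e^{-T^2/2}$. Hence $|\mathbb E\,\bar g_i\bar g_j-a^2Y_{ij}|\le2e^{-T^2/2}$, and the expected gain of $\bar g/T$ is at least $(a^2G-We^{-T^2/2})/T^2$. Take $T^2=2\ln\frac1\varepsilon+2\ln\ln\frac1\varepsilon$, and return the best of $\mathrm{poly}(n/\varepsilon)$ trials.

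Part (i) of Theorem 4.1 follows from this and from the next result, with $t=n^\alpha$.

**Theorem 4.3** *Let $A$ be a symmetric matrix with zero diagonal, and let $1\le t\le n$. The algorithm of Figure 1 runs in time $2^t$ and approximates $G=\max_{x\in\{-1,1\}^n}x^TAx$ with ratio $\ln(n/t)+O(\ln\ln n)$.*

We assume that $A\neq0$ and that $n$ is large. By the $O(\log n)$ bound and duality, we can find a diagonal matrix $\Lambda\succeq A$ with $\operatorname{tr}\Lambda=O(G\log n)$. After adding a multiple of the identity and scaling, we may assume that
$$\operatorname{tr}\Lambda=1,\qquad \Lambda_{ii}\ge\frac1{2n},\qquad \Omega(1/\log n)\le G\le1 .$$
Let $H=2\Lambda-A$. Then $H\succeq\Lambda$ and $-H\preceq A\preceq H$. Let $\beta=(\ln n)^{-3}$ and $r=t/(\ln n)^5$.

We use a semidefinite program whose solutions cannot be concentrated in a few directions, together with its dual:

$$\begin{aligned}F&=\max\{\langle A,Y\rangle:\ 0\preceq Y\preceq H^{-1}/r,\ \ Y_{ii}\le1\}\\&=\min\Big\{\sum_id_i+\langle Z,H^{-1}\rangle/r:\ d\ge0,\ Z\succeq0,\ A\preceq\operatorname{diag}(d)+Z\Big\}.\end{aligned}\tag{5}$$

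Both programs are strictly feasible, and $0\le F\le1$. We treat convex programs and eigenvector computations as exact, since inverse polynomial errors can be absorbed in $\beta$.

---

**Algorithm APPROX-GAIN**

1. Solve (5) and obtain $Y$, $d$ and $Z$.
2. Use $d$ and $Z$ to find a vector of value at least $G-F-3\beta$ (Lemma 4.4).
3. Use $Y$ to find a vector of value at least $(F-12\beta)/(T^2+1)$, where $T^2=\ln(n/r)+4\ln(1/\beta)$ (Lemma 4.5).
4. Convert the best of these two vectors and the zero vector into a $\pm1$ vector.

*Figure 1: The approximation algorithm for the gain.*

---

Step 2 is a form of subspace enumeration, as in [ABS15].

**Lemma 4.4** *A vector $x\in[-1,1]^n$ with $x^TAx\ge G-F-3\beta$ can be found in time $2^t$.*

**Proof:** The matrix $\tilde Z=H^{-1/2}ZH^{-1/2}$ has trace at most $r$. Its eigenvectors with eigenvalues above $\beta$ span a space $S$ of dimension at most $r/\beta=t/(\ln n)^2$. Enumerate a $\sqrt{\beta/r}$-net of the ball of radius $\sqrt2$ in $S$. A grid with $n^{O(\dim S)}\le2^t$ points will do. For each point $y_0$ of the net, let $x_0=H^{-1/2}y_0$ and maximize

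$$\psi(x)=x^TAx-\sum_id_ix_i^2-(x-x_0)^TZ(x-x_0)$$

over $[-1,1]^n$. By (5), this function is concave and $\psi(x)\le x^TAx$.

Let $x^*$ be an optimal $\pm1$ vector and let $y^*=H^{1/2}x^*$. Then $\|y^*\|^2=2-G\le2$. For the net point nearest to the projection of $y^*$ on $S$, we have $(y^*-y_0)^T\tilde Z(y^*-y_0)\le\beta+2\beta$. For this point, $\psi(x^*)\ge G-F-3\beta$. ∎

Step 3 uses a random walk in which coordinates are frozen, as in discrepancy algorithms [LM15] and in sticky Brownian rounding [ABG+20].

**Lemma 4.5** *A vector $x\in[-1,1]^n$ with $x^TAx\ge(F-12\beta)/(T^2+1)$ can be found in polynomial time, with high probability.*

**Proof:** Write $Y=XX^T$, where $X$ is an $n\times n$ matrix. Its rows have norm at most $1$, and $X^THX\preceq I/r$. For a matrix $X'$, let $\|X'\|_H^2=\operatorname{tr}(X'^THX')$. Then $\|X\|_H^2=2\langle\Lambda,Y\rangle-F\le2$. Let $\mu=\sqrt{n/r}$.

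Consider a set $R$ of coordinates. The positive semidefinite matrix $\Lambda_{RR}^{-1/2}H_{RR}\Lambda_{RR}^{-1/2}$ has trace $2|R|$, so at most $2|R|/\mu$ of its eigenvalues exceed $\mu$. Let $\Pi$ be the orthogonal projection on the space of all $\xi$ for which $\Lambda_{RR}^{1/2}(X\xi)_R$ is orthogonal to the corresponding eigenvectors. Let $X_R$ be obtained from $X\Pi$ by replacing the rows in $R$ by zero.

The rows of $X_R$ have norm at most $1$. As $I-\Pi$ has rank at most $2|R|/\mu$, and by the choice of $\Pi$,

$$\|X-X\Pi\|_H^2\le\frac{2|R|}{\mu r},\qquad\|X\Pi-X_R\|_H^2\le\mu\sum_{i\in R}\Lambda_{ii}.$$

Let $e_R=\|X-X_R\|_H^2$. It is at most twice the sum of these two bounds. Since $-H\preceq A\preceq H$,

$$\operatorname{tr}(X_R^TAX_R)\ \ge\ F-2\sqrt{2e_R}-e_R.\tag{6}$$

Start from $x=0$ and make $n^2$ steps. In each step, let $R=\{i:|x_i|\ge T\}$ and add $X_R\xi/n$ to $x$, where $\xi\in\{-1,1\}^n$ is random. A step changes a coordinate by at most $n^{-1/2}$, and coordinates in $R$ never move again. Hence $x_i^2\le T^2+1$ throughout.

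Conditioning on one step at a time gives $\mathbb Ee^{\lambda x_i}\le e^{\lambda^2/2}$ for every $\lambda$. In every step we therefore have $\Pr[i\in R]\le2e^{-T^2/2}=2\beta^2/\mu$, and so

$$\mathbb E\,e_R\le\frac{2\beta^2}\mu\Big(\frac{4n}{\mu r}+2\mu\Big)=12\beta^2.$$

The walk is a martingale. The final value of $\mathbb E\,x^TAx$ is thus the average of $\mathbb E\operatorname{tr}(X_R^TAX_R)$ over the steps, which by (6) is at least $F-11\beta$. As $x^TAx\le T^2+1$ always, the best of $n$ walks has value at least $F-12\beta$ with high probability. Divide it by $\sqrt{T^2+1}$. ∎

**Proof of Theorem 4.3:** By the two lemmas, the value returned is at least $(G-15\beta)/(T^2+2)$. We have $\beta=O(G/\log^2n)$ and $T^2=\ln(n/t)+O(\ln\ln n)$. ∎

### 4.4 The reduction

Both lower bounds follow from a single reduction.

**Theorem 4.6** *Fix $\eta>0$ and let $K=O(\log\nu)$ be sufficiently large in terms of $\eta$. A 3SAT formula with $\nu$ clauses can be converted, in polynomial time, into a graph with non-negative weights such that*

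$$n\le\nu^{1+o(1)}e^{(1+\eta)K},\qquad W\le e^{(1+\eta)K/2}.$$

*If the formula is satisfiable then $G\ge1$. Otherwise, $G\le1/K$.*

**Proof:** It is enough to prove this with $O(\eta)$ in the exponents and with the bound $G\le(1+O(\eta))/K$, as we can then decrease $\eta$ and slightly increase $K$. We may thus assume that $\eta$ and $K$ are as in Section 2. Take the game of Theorem 3.1 and the tests of Lemma 2.1.

Identify a test with its vector of coefficients $c=c^+-c^-$, where $c^\pm$ are its positive and negative parts. This is an integer vector with small $\ell_1$ norm. We use variables $p_u(a)$ and $p'_u(a)$ for each label, and a variable $z_c$ for each $v$ and each $c\in\mathcal T_v$. All of them range over $[-1,1]$. Let $f=(p-p')/2$ and

$$\ell_c=z_c+\langle c^+,p\rangle+\langle c^-,p'\rangle,\qquad\ell_c'=\tfrac12\langle c^++c^-,p+p'\rangle.$$

These linear forms have non-negative coefficients, and $\ell_c-\ell'_c=z_c+\langle c,f\rangle$. Define

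$$\Psi=-\mathbb E_u\langle p_u,p_u'\rangle-8\,\mathbb E_v\sum_{c\in\mathcal T_v}(\ell_c^2+\ell_c'^2).$$

If the formula is satisfiable, let $p=-p'$ be the indicator of a satisfying labeling, and let $z_c=-\langle c,f\rangle=\pm1$. All the linear forms vanish, and $\Psi=1$.

Suppose that the formula is unsatisfiable, and consider any values of the variables. Let $s_v=\max_{c\in\mathcal T_v}(|\ell_c|+|\ell_c'|)$ and $\sigma=\mathbb E_u\|f_u\|^2$. As $-\langle p_u,p'_u\rangle\le\|f_u\|^2$, we have

$$\Psi\le\sigma-4\,\mathbb E_vs_v^2.\tag{7}$$

The tests at $v$ are bounded on $f$ by $\tau_v=1+s_v$. Let $\mathcal L(v)=\{b:\sigma_v(b)>\tau_v^2K^{-5}\}$. By Lemma 2.1(i), the total mass at $v$ is at most $\tau_v^2$, so $|\mathcal L(v)|\le K^5$.

We bound the average mass on these lists using list soundness. The non-exceptional vertices $u$ contribute at most $\eta\sigma$. On every edge $(u,v)$ we have $\|f_u\|^2\le\tau_v^2\le2+2s_v^2$, so the exceptional vertices contribute at most $2K^{-2}+2\,\mathbb E_vs_v^2$. The mass outside the lists is bounded by Lemma 2.1(ii). Using $\tau_v^2\le1+\eta+(1+1/\eta)s_v^2$, we get, for large $K$,

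$$(1-\eta)\sigma\le\frac{1+\eta}{(1-3\eta)^2K}+\frac2{K^2}+3\,\mathbb E_vs_v^2.$$

Together with (7), this gives $\Psi\le(1+10\eta)/K$.

It remains to turn $\Psi$ into a graph. Denote the variables by $y_i$ and write $\Psi(y)=-\sum_{i,j}b_{ij}y_iy_j$, where $b_{ij}=b_{ji}\ge0$. Setting all the variables to $1$ shows that
$$\sum_{i,j} b_{ij}\le B:=\lceil e^{(1/2+5\eta)K}\rceil .$$

We remove the diagonal by the standard device of duplicating variables. Make $m=K^2B$ copies of each variable. Join each copy of $y_i$ to each copy of $y_j$, other than itself, by an edge of weight $4b_{ij}/m^2$. Then $W\le2B$ and $n\le\nu^{1+o(1)}e^{(1+10\eta)K}$.

Given a cut, let $y_i$ be the average of the copies of the $i$-th variable. The gain of the cut is
$$\Psi(y)+\sum_ib_{ii}/m\le\Psi(y)+K^{-2}.$$
Conversely, giving every copy of the $i$-th variable the value $y_i$ yields a fractional vector of value at least $\Psi(y)$. Thus $G\ge1$ in the satisfiable case, and $G\le(1+11\eta)/K$ in the other. ∎

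**Proof of Theorem 4.1(ii):** Given a formula with $\nu$ clauses, let

$$n=\lceil\nu^{1/(\alpha+\gamma/4)}\rceil,\qquad K=(\kappa-\gamma/2)\ln n,\qquad\eta=\gamma/8.$$

Then $e^{(1+\eta)K}\le n^{\kappa-3\gamma/8}$. The graph of Theorem 4.6 has at most $n^{\alpha+\kappa-\gamma/8+o(1)}\le n$ vertices. Add isolated vertices to get exactly $n$. Its total weight is at most $n^{\kappa/2}\le n^\theta$.

If the formula is satisfiable, the relative gain is at least $n^{-\theta}$, and an algorithm with ratio $(\kappa-\gamma)\ln n$ finds a cut of gain more than $1/K$. Otherwise, there is no such cut. Running the algorithm for its allotted time therefore decides satisfiability in time $2^{n^\alpha}\mathrm{poly}(n)=2^{o(\nu)}$. The statement for arbitrary graphs follows by taking $\theta=1/2$. ∎

**Proof of Theorem 4.2:** Choose $\eta$ much smaller than $\gamma$, and apply Theorem 4.6 with the constant $K=2\ln(1/\varepsilon)/(1+2\eta)$. If $\varepsilon$ is sufficiently small, then $W\le1/(2\varepsilon)$.

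The degrees of the game are now constant, so the weights are bounded integer multiples $k_{ij}\omega$ of the unit $\omega=1/(m^2|E|)$. By taking disjoint copies of the graph and rescaling, if necessary, we may assume that $\omega\to0$ as $\nu\to\infty$.

Let $P$ be a constant prime larger than all the $k_{ij}$, and let $d$ be a constant. Replace each vertex $i$ by the vertices $(i,y)$, where $y\in\mathbb F_P^d$. Join $(i,y)$ and $(j,y')$ if $\langle y,y'\rangle\in\{1,\dots,k_{ij}\}$. Give all the edges the same weight $\omega P^{1-2d}$.

For a nontrivial character $\chi$ of $\mathbb F_P$ and functions $x_i,x_j$ bounded by $1$, Parseval's identity gives
$$|\mathbb E_{y,y'}\,\chi(\langle y,y'\rangle)x_i(y)x_j(y')|\le P^{-d/2}.$$
Expanding the adjacency condition in characters, we find that the weighted sum of $x_i(y)x_j(y')$ over the edges between the two groups is

$$w_{ij}\big(\mathbb Ex_i\cdot\mathbb Ex_j\pm P^{1-d/2}\big).$$

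For a large enough $d$, both $W$ and $G$ therefore change by at most $\eta/K$.

Finally, add disjoint cliques of a large constant order $h$ until $(1-2\eta)/\varepsilon\le W\le(1-\eta)/\varepsilon$. A clique has relative gain at most $1/(2h-2)$, so for large $h$ this adds at most $\eta/K$ to $G$.

The resulting graph is simple, has equal weights, and has at most $\nu^{1+o(1)}$ vertices. Its relative gain is at least $\varepsilon$ if the formula is satisfiable. Otherwise, it is at most

$$\frac{(1+2\eta)\varepsilon}{(1-2\eta)K}\le(1+\gamma)\frac{\varepsilon}{2\ln(1/\varepsilon)}.\qquad∎$$

## 5 MAX NAE-{3}-SAT and positive semidefinite forms

The second problem treated in [Zwi99] is MAX NAE-{3}-SAT. Define the gain of an assignment to be the weight that it satisfies minus the expected weight satisfied by a random assignment.

**Theorem 5.1** *Assume ETH and fix $0\le\alpha<1$. The best ratio with which the gain of weighted MAX NAE-{3}-SAT instances on $n$ variables can be approximated in time $2^{n^\alpha}$ is $(1-\alpha+o(1))\ln n$.*

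**Proof:** For $\pm1$ literals, $\mathrm{NAE}_3(z_1,z_2,z_3)=(3-z_1z_2-z_1z_3-z_2z_3)/4$, so Theorem 4.3 applies. For the lower bound, take a single new variable $y$. Replace each edge $ij$ of a graph by the clauses $\mathrm{NAE}_3(x_i,x_j,y)$ and $\mathrm{NAE}_3(x_i,x_j,\bar y)$, each of weight $w_{ij}$. Together they contribute $w_{ij}(3-x_ix_j)/2$, so gains are preserved. ∎

Outward rotations were first used by Nesterov [Nes98], who also obtained a ratio of $\pi/2$ for maximizing a positive semidefinite form over $\{-1,1\}^n$. Briët, Regev and Saket [BRS17] showed that improving on this ratio is NP-hard. Their reduction uses smooth games, and the exponent of its size grows as the ratio approaches $\pi/2$. Switching tests remove this loss.

**Theorem 5.2** *Assume ETH. For all fixed $\alpha<1$ and $\gamma>0$, the maximum of $x^TAx$ over $\{-1,1\}^n$, where $A\succeq0$, cannot be approximated with ratio $\pi/2-\gamma$ in time $2^{n^\alpha}$.*

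**Proof:** Take the game of Theorem 3.2 with a large constant $r$. Let $Z_v$ be the test (1) in which all the edges and signs are chosen independently at random. Use a sample space of the same constant size for each $v$. Let $C$ be the matrix whose rows are all these tests, and let $A=CC^T$. Then $n\le\nu^{1+o(1)}$ and

$$\max_xx^TAx=\max_{f\neq0}\|Cf\|_1^2/\|f\|_2^2.$$

Up to a known factor, this is the square of the maximum of $\mathbb E|Z_v(f)|$ subject to $\mathbb E_u\|f_u\|^2=1$, where $v$ is also random. If the formula is satisfiable, the latter maximum is at least $1$. We show that otherwise it is at most $\sqrt{2/\pi}+O(r^{-1/16})$.

Call $u$ *large* if $\|f_u\|^2>\sqrt r$. Let $p_v$ be the fraction of the edges at $v$ that come from large vertices, so that $\mathbb E_vp_v\le r^{-1/2}$. Let $\sigma'_v(b)$ be the contribution of the other edges to $\sigma_v(b)$.

Let each $u$ that is not large choose each label $a$ with probability at least $f_u(a)^2/\sqrt r$. Let each $v$ choose a symbol that maximizes $\sigma'_v$. The soundness of the game gives $\mathbb E_v\max_b\sigma_v'(b)\le r^{-1/2}$. Hence all but a $2r^{-1/4}$ fraction of the vertices $v$ satisfy
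$$p_v+\max_b\sigma'_v(b)\le r^{-1/4}.$$

Fix such a $v$ and let $\sigma_v=\sum_b\sigma_v(b)$. Let $\varphi_b$ be the characteristic function of the $b$-th term of (1), which is real by symmetry. For $|t|\le r^{1/16}$ we have

$$1-\varphi_b(t)\le2p_v+t^2\sigma'_v(b)/2\le\delta:=2r^{-1/8}.$$

We also have $1-\varphi_b(t)\le t^2\sigma_v(b)/2$. As $1-x\ge e^{-(1+\delta)x}$ for $0\le x\le\delta\le\frac12$, it follows that $\prod_b\varphi_b(t)\ge e^{-(1+\delta)\sigma_vt^2/2}$ in this range. Therefore, for this $v$,

$$\mathbb E|Z_v(f)|=\frac2\pi\int_0^\infty\frac{1-\prod_b\varphi_b(t)}{t^2}\,dt\le\sqrt{\frac{2(1+\delta)\sigma_v}\pi}+\frac4\pi r^{-1/16}.$$

For the remaining vertices we use $\mathbb E|Z_v(f)|\le\sqrt{\sigma_v}$. Since $\mathbb E_v\sigma_v=1$, the claim follows from the Cauchy–Schwarz inequality. ∎

## 6 Concluding remarks

Assuming ETH, we have found the optimal ratio for the gain of weighted MAX CUT at every running time $2^{n^\alpha}$ with fixed $\alpha<1$. The reduction is polynomial, so for $\alpha=0$ the lower bound also holds in the sense of NP-hardness.

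Theorem 4.1 uses weights. Our way of removing them increases the number of vertices, and we do not know the optimal constant in front of $\ln n$ for simple unweighted graphs.

Theorem 4.2 is tight only in the limit $\varepsilon\to0$. The main question left open is whether the whole curve of [OW08], and in particular the ratio of Goemans and Williamson, remains optimal in time $2^{n^\alpha}$ for every $\alpha<1$.
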